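# Near-Optimal Reduced-Rank Kalman Filtering by Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of its covariance matrix a Kalman filter must keep when the dynamics are time-varying, noisy and unstable, but contract $(k+1)$-dimensional volumes. A filter that stores a multiple of the identity plus a sketch with $k$ rows has bounded error whenever the full filter does. With $O(k\log\log\Gamma)$ rows, where $\Gamma$ bounds the Kalman covariance, its error in every direction is optimal up to a factor set by the contraction rate. A matching lower bound holds for all deterministic filters with continuous memory. No hyperbolicity is assumed, and the stability result extends locally to nonlinear dynamics.

## 1 Introduction

The Kalman filter is the optimal state estimator for linear Gaussian systems, but it stores $d^2$ numbers in dimension $d$. Weather and ocean models therefore use ensemble or reduced-rank filters, which keep only a few directions of the covariance [1, 2, 3]. These filters often work well and sometimes diverge.

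The usual explanation of their success is that a dissipative chaotic system has few unstable directions [4]. This has been proved for linear models without model error [5]. With model error, the discarded directions feed error back into the retained ones, and practitioners compensate by tuning an inflation factor [6]. The other guarantees we know assume a uniform stable–unstable splitting, rich observations, or a covariance already known to be nearly low-rank. The general problem has, to our knowledge, remained open: *how many directions must a filter keep in order to match the Kalman filter on a dissipative system, whatever is being observed?*

We formalize "match" as a competitive ratio and answer the question up to a constant factor. The parameter that matters is the number $k$ such that $(k+1)$-volumes contract, which is the quantity behind the Lyapunov dimension. There are three contributions.

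**1. A lower bound (Section 2).** A filter with continuous memory needs $\Omega(dk\log\log\Gamma)$ numbers to stay within a constant factor of the Kalman error. This holds even for systems with no unstable Lyapunov exponent.

**2. A matching filter via sketching (Section 3).** We take our approach from the Sketched Online Newton method of Luo, Agarwal, Cesa-Bianchi and Langford [7]. They replace a second order matrix by a multiple of the identity plus a Frequent Directions sketch [8]. The sketch errs in only one direction of the semidefinite order, so their potential argument survives, and a log-determinant of the sketch controls the regret. We apply this scheme to the Kalman covariance. A new difficulty is that the dynamics amplify each sketching error, which enlarges later ones. We control this feedback with log-determinants over windows of $k+1$ consecutive eigenvalues.

**3. Matrix-free updates and nonlinear dynamics (Sections 4 and 5).** The sketch can be updated using only products with the model and its adjoint. For small noise and small initial error, $k$ rows suffice to track any compact invariant set of Lyapunov dimension below $k+1$, provided the linearized Kalman covariance is bounded.

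**Related work.** Our algorithm belongs to an established family. Cohn and Todling [2] keep leading eigenpairs and tune a trailing covariance; see also [9, 10]. Moving the mass removed by Frequent Directions into the identity term is known in online learning [11, 12, 13], where the matrix is a plain sum. What is new here is the guarantee.

Stability with as many directions as there are non-decaying modes is known for time-invariant systems [14], hyperbolic attractors [15], and systems with an exponential dichotomy [16]. That count can be smaller than $k$. These results need the splitting, however, and give no competitive ratio. Sanz-Alonso and Waniorek [17] prove global accuracy of ensemble filters when the unobserved part of the state is contracted.

The closest result is that of Majda and Tong [18]. They show that a small ensemble suffices, assuming that a reference Kalman covariance has few large eigenvalues. Corollary 1 derives a property of this kind from the dynamics. Volume contraction as a measure of dimension goes back to Douady and Oesterlé [19]; see [20].

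**Notation.** Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_P^2=x^\top Px$, and $\preceq$ is the semidefinite order. Arithmetic is exact throughout.

## 2 Setup and a Lower Bound

The state $x_t\in\mathbb R^d$ and the observation $y_t$ satisfy
$$x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad t=0,1,\dots$$
The vectors $x_0,w_t,v_t$ are centered and mutually uncorrelated, with identity covariance. Any nonsingular covariances reduce to this case by a change of variables, after which the assumptions below are read in the new coordinates. The matrices are arbitrary and fixed in advance. A round may have no observation.

In round $t$ the filter **(1)** receives $C_t$ and $y_t$, **(2)** outputs an estimate $\bar x_t$, and **(3)** receives $A_t$ and updates its memory.

The Kalman filter computes
$$P_0^*=I,\qquad \bar P_t^*=\big((P_t^*)^{-1}+C_t^\top C_t\big)^{-1},\qquad P_{t+1}^*=A_t\bar P_t^*A_t^\top+I.$$
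Its error covariance is $\bar P_t^*$, which is optimal for Gaussian noise. We call a filter *$\kappa$-competitive* if
$$\mathbb E\,(x_t-\bar x_t)(x_t-\bar x_t)^\top\preceq\kappa\bar P_t^*\qquad\text{for all }t.$$
Such a filter estimates every linear functional of the state with at most $\kappa$ times the Kalman mean square error.

Fix $1\le k<d$ and let $\beta_t=\big(\sigma_1(A_t)\cdots\sigma_{k+1}(A_t)\big)^{2/(k+1)}$.

**Assumption 1** (Volume contraction). *The sequence $b_0=1$, $b_{t+1}=\beta_tb_t+1$ is bounded by $b$.*

**Assumption 2** (Detectability). *$\|P_t^*\|\le\Gamma$ for all $t$.*

Assumption 2 says only that the full filter has bounded forecast error. Assumption 1 holds with $b=1/(1-\beta)$ if $\beta_t\le\beta<1$. More generally, it holds whenever the products $\beta_s\cdots\beta_{t-1}$ decay geometrically in $t-s$.

For example, take a Galerkin truncation of the two-dimensional Navier–Stokes equations on a bounded domain, with viscosity $\nu$, first Stokes eigenvalue $\mu$ and Grashof number $\mathrm{Gr}$. Along a solution $u$, the logarithmic growth rate of $n$-volumes in $L^2$ is at most $-c_1\nu\mu n^2+c_2\|\nabla u\|^2/\nu$ [20, Chapter VI]. The energy inequality gives
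$$\int_s^t\|\nabla u\|^2\le\|u(s)\|^2/\nu+(t-s)\nu^2\mu\,\mathrm{Gr}^2.$$
So the linearized dynamics satisfy Assumption 1 with $k=O(1+\mathrm{Gr})$ and with $b$ independent of the resolution $d$.

A deterministic filter has *continuous memory $N$* if all it keeps between rounds is a point of $\mathbb R^N$ that depends continuously on its past inputs. Its computations are otherwise unrestricted.

**Theorem 1.** *Let a filter with continuous memory $N$ be $\kappa$-competitive, $\kappa\ge1$, on all Gaussian systems satisfying Assumptions 1 and 2.*

*(a) Suppose $b=2$ and $\Gamma\ge(15\kappa)^3$. Let $n=\big\lfloor\log_3\frac{\ln\Gamma}{\ln(15\kappa)}\big\rfloor$. If $d\ge2nk$, then $N\ge nkd/4$.*

*(b) If $\Gamma\ge b$ and $\kappa<b/14$, then $N\ge\lfloor d^2/4\rfloor$.*

Thus a ratio of order $b$ is the best possible with subquadratic memory. We next attain this ratio with the memory given by part (a).

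## 3 Filtering via Sketching

The filter represents its forecast covariance as $P_t=\rho_tI+S_t^\top S_t$, with $S_t\in\mathbb R^{m\times d}$. Define
$$\bar P_t=(P_t^{-1}+C_t^\top C_t)^{-1},\qquad G_t=\bar P_tC_t^\top,\qquad M_{t+1}=A_t\bar P_tA_t^\top+I.$$
Section 4 shows that these matrices need not be formed.

> **Algorithm 1: Sketched Kalman Filter (SKF)**
>
> Given $m$, initialize $\hat x_0=0$, $\rho_0=1$, $S_0=0$. For $t=0,1,\dots$:
>
> 1. **Correct:** output $\bar x_t=\hat x_t+G_t(y_t-C_t\hat x_t)$.
> 2. **Forecast:** set $\hat x_{t+1}=A_t\bar x_t$.
> 3. **Sketch:** find the top $m+1$ eigenpairs $(\lambda_i,z_i)$ of $M_{t+1}$. Set $\rho_{t+1}=\lambda_{m+1}$, and let $S_{t+1}$ have rows $\sqrt{\lambda_i-\lambda_{m+1}}\,z_i^\top$ for $i\le m$.

Step 3 is the shrinkage step of Frequent Directions, with the shrunk amount placed in the identity term. It keeps the top $m+1$ eigenvalues and raises all the others to $\lambda_{m+1}$. There is no inflation parameter.

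**Theorem 2.** *Under Assumptions 1 and 2, let $k\le m<d$ and*
$$\theta=\Big(\frac{k}{k+1}\Big)^{m+1-k},\qquad \kappa=b\,(b\Gamma)^{\theta/(1-\theta)}.$$
*Then for all $t$, SKF satisfies $P_t\preceq\kappa P_t^*$ and*
$$\mathbb E\,(x_t-\bar x_t)(x_t-\bar x_t)^\top\preceq\bar P_t\preceq\kappa\bar P_t^*.$$

The ratio does not depend on $d$ or $t$. For $m=k$ it equals $b(b\Gamma)^k$, so $k$ rows give bounded error for every observation scheme under which the Kalman covariance is bounded. For $m=2k$ it is at most $b(b\Gamma)^{0.6}$. Since $\theta\le e^{-(m+1-k)/(k+1)}$, any target ratio $\kappa>b$ is achieved by
$$m=k+\Big\lceil(k+1)\ln\Big(1+\frac{\ln(b\Gamma)}{\ln(\kappa/b)}\Big)\Big\rceil.$$
If this exceeds $d-1$, take $m=d-1$, for which SKF is the Kalman filter.

SKF also fits the model of Theorem 1. The triple $(\hat x_t,\rho_t,S_t^\top S_t)$ depends continuously on the inputs. Moreover, a generic linear map into $\mathbb R^{2md}$ is injective on symmetric matrices of rank at most $m$, because their differences form an algebraic cone of dimension below $2md$. Hence for $b=2$, $\kappa\ge3$, and $\Gamma,d$ as in Theorem 1(a), the least continuous memory of a $\kappa$-competitive filter is
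$$\Theta\Big(dk\log\frac{\log\Gamma}{\log\kappa}\Big).$$

The same proof describes the spectrum of the exact filter. Beyond index $k$, the eigenvalues fall to the level $b$ at a doubly exponential rate.

**Corollary 1.** *Under Assumptions 1 and 2, $\lambda_j(P_t^*)\le b\,\Gamma^{(k/(k+1))^{j-k}}$ for all $t$ and all $j>k$.*

The threshold $m=k$ is exact for covariance bounds of this form, however the sketch is chosen.

**Proposition 1.** *There is a time-invariant system with $b=1$ and $\Gamma<\infty$ for which the following holds. If $m<k$, every sequence $P_t=\rho_tI+S_t^\top S_t$ with $P_0=I$ and $P_{t+1}\succeq M_{t+1}$ has $\rho_t\ge2^t$.*

## 4 Matrix-Free Implementation

By the Woodbury formula,
$$\bar P_t=P_t-P_tC_t^\top(I+C_tP_tC_t^\top)^{-1}C_tP_t.$$
The inverted matrix is a rank-$m$ update of $I+\rho_tC_tC_t^\top$, which is diagonal when the sensors read distinct coordinates. In that case, after $O(m^2d)$ preprocessing, a product with $M_{t+1}$ costs $O(md)$ operations and one product each with $A_t$ and $A_t^\top$. For general sensors it also needs products with $C_t$ and $C_t^\top$ and a solve with $I+\rho_tC_tC_t^\top$.

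Approximate eigenpairs in Step 3 could destroy the inequality $P_{t+1}\succeq M_{t+1}$. We preserve it by sketching a high power of $M=M_{t+1}$ with the randomized Nyström method [21] and then taking a root.

> **Algorithm 2: Matrix-free sketch step**
>
> Given $\gamma>1$ and $\delta\in(0,1)$, let $r=\lceil\ln(1+d^2/\delta^5)/\ln\gamma\rceil$.
>
> 1. Draw standard Gaussian $\Omega\in\mathbb R^{d\times m}$ and $g\in\mathbb R^d$. Compute $Y=M^r\Omega$ and $M^rg$.
> 2. Let $W=Y(\Omega^\top Y)^{-1}Y^\top$ and $\tau=g^\top(M^r-W)g/\delta^2$.
> 3. Return $(W+\tau I)^{1/r}$ in the form $\tau^{1/r}I+S^\top S$.

The matrix $W$ has rank $m$ and is kept in factored form.

**Theorem 3.** *Replace Step 3 of round $t$ by Algorithm 2, with $\gamma=1+1/(3b)$ and $\delta=\delta_0/(6(t+1)^2)$, where $\delta_0\in(0,1)$. The round uses $O\big(mb\log(d(t+2)/\delta_0)\big)$ products with $A_t$ and $A_t^\top$. With probability at least $1-\delta_0$ over the filter's random choices, Theorem 2 holds for all $t$ with $2b$ in place of $b$.*

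## 5 Nonlinear Dynamics

Now let $x_{t+1}=f(x_t)+w_t$ and $y_t=h(x_t)+v_t$, with arbitrary bounded errors. The *extended SKF* starts from a guess $\hat x_0$. It uses
$$\bar x_t=\hat x_t+G_t(y_t-h(\hat x_t)),\qquad \hat x_{t+1}=f(\bar x_t),$$
and updates $P_t$ by Step 3 of Algorithm 1, with $C_t=Dh(\hat x_t)$ and $A_t=Df(\bar x_t)$.

**Theorem 4.** *Suppose the matrices $Df(x_t)$ and $Dh(x_t)$ satisfy Assumptions 1 and 2, and $\|Df(x_t)\|\le a$. Suppose $Df$ and $Dh$ are $L$-Lipschitz on the unit ball around each $x_t$. Let $k\le m<d$ and $\Lambda=(4b\Gamma)^{1/(1-\theta)}$.*

*There is $\varepsilon_0>0$, depending only on $a,L,k,b,\Gamma$, with the following property. If $\|x_0-\hat x_0\|$ and all $\|w_t\|,\|v_t\|$ are at most $\varepsilon\le\varepsilon_0$, then*
$$\|x_t-\bar x_t\|\le10\Lambda^{3/2}\varepsilon\qquad\text{for all }t.$$

A compact invariant set $X$ has Lyapunov dimension below $k+1$ when some iterate $f^q$ contracts $(k+1)$-volumes uniformly on $X$. In that case we assimilate $q$ observations at a time.

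**Corollary 2.** *Let $f$ and $h$ be $C^2$, and let $X$ and $q$ be as above. Suppose Assumption 2 holds along all orbits in $X$ with a common $\Gamma$. Apply the extended SKF with $m=k$ to the map $f^q$ and the observation $(h,h\circ f,\dots,h\circ f^{q-1})$. If the initial and observation errors are at most a sufficiently small $\varepsilon$, it tracks every orbit in $X$ within $O(\varepsilon)$ for all time.*

These nonlinear results are local, and all of our filters use the adjoint. We do not obtain a guarantee for the standard adjoint-free ensemble filter.

## A Proof of Theorem 1

We first show that a competitive filter must remember any subspace of large variance. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [22].

**Lemma 1.** *Suppose that $A_0,\dots,A_{n-1}$, with no observations, give a diagonal matrix $P_n^*=D$. Suppose its first $j$ diagonal entries are at least $V$ and the others are at most $2$. Consider a filter with continuous memory $N<j(d-j)$.*

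*Then there is an orthogonal $U$ such that, when $A_{n-1}$ is replaced by $UA_{n-1}$ and the first $j$ coordinates are observed in round $n$, the filter's ratio is at least $V/14$.*

*Proof.* For $B\in\mathbb R^{(d-j)\times j}$ with $\|B\|=1$, let
$$U_B=\exp\left(\frac\pi4\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix}\right).$$
The memory entering round $n$ is a continuous function of $B$, and $B$ ranges over a sphere of dimension $j(d-j)-1\ge N$. By Borsuk–Ulam, some $B$ and $-B$ give the same memory. Fix this $B$. In both systems, the output is then the same function of $y_n$.

Write the singular value decomposition as $Bq_i=s_ip_i$, with $s_1=1$. The matrix $U_B$ rotates the plane spanned by $(q_i,0)$ and $(0,p_i)$ through the angle $\phi_i=\pi s_i/4$. It fixes the orthogonal complement of these planes.

Let $\Pi$ project onto the first $j$ coordinates, and let $\xi=(0,p_1)$. The state covariance is $U_BDU_B^\top\succeq VU_B\Pi U_B^\top$. Therefore $\mathbb E(\xi^\top x_n)^2\ge V\sin^2(\pi/4)=V/2$.

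With $J=2\Pi-I$, we have $U_{-B}=JU_BJ$ and $JDJ=D$. So the law of $(y_n,\xi^\top x_n)$ under $-B$ equals the law of $(y_n,-\xi^\top x_n)$ under $B$. Since $\frac12(s-\hat s)^2+\frac12(-s-\hat s)^2\ge s^2$, the filter's mean square error in direction $\xi$ is at least $V/2$ for one of the two signs.

For either sign, the Kalman filter has
$$(\bar P_n^*)^{-1}=UD^{-1}U^\top+\Pi\succeq\tfrac12\big(U(I-\Pi)U^\top+\Pi\big).$$
The matrix in parentheses has eigenvalues $1\pm\sin\phi_i$ on the planes and $1$ elsewhere. As $\frac12(1-1/\sqrt2)>1/7$, we get $\bar P_n^*\preceq7I$. ∎

In both parts of the theorem we set $A_t=0$ for $t\ge n$. The rotation in Lemma 1 changes neither $\beta_t$ nor $\|P_t^*\|$.

*Part (a).* Let $V=15\kappa$, $\ell=\lceil k/2\rceil$ and $j=n\ell\le d/2$. Split the first $j$ coordinates into blocks $0,\dots,n-1$ of size $\ell$, and put $a_t=3^{n-1-t}$. For $t<n$, let $A_t$ be diagonal, with squared entries $V^{a_t}$ on block $t$ and $V^{-2a_t}$ on all other coordinates.

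Since $\ell\le(k+1)/2$,
$$\beta_t^{k+1}=V^{a_t(\ell-2(k+1-\ell))}\le V^{-(k+1)/2}.$$
Hence $\beta_t\le1/2$, and Assumption 1 holds with $b=2$.

A coordinate has variance between $1$ and $2$ until its block is expanded. Its variance never exceeds $2V^{a_0}+1\le V^{3^n}\le\Gamma$, so Assumption 2 holds. At time $n$, each coordinate of block $t$ has variance at least
$$V^{\,a_t-2(a_{t+1}+\dots+a_{n-1})}=V.$$
Because $V/14>\kappa$, Lemma 1 gives $N\ge j(d-j)\ge nkd/4$.

*Part (b).* Let $j=\lfloor d/2\rfloor$ and $A_t=\sqrt{1-1/b}\;\Pi$ for $t<n$. Both assumptions hold. The first $j$ variances increase to $b$ as $n\to\infty$, and the others equal $1$. For large $n$, Lemma 1 applies with $V>14\kappa$ and gives $N\ge j(d-j)=\lfloor d^2/4\rfloor$. ∎

## B Proof of Theorem 2

We prove a version that also covers Algorithm 2. For $\gamma\ge1$, call $P$ a *$\gamma$-sketch* of a matrix $M\succeq I$ if
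$$M\preceq P\preceq M+(\gamma\lambda_{m+1}(M)-1)I,\qquad \lambda_i(P)\le\gamma\lambda_i(M)\ \text{ for }i\le m+1.\tag{1}$$
Step 3 of Algorithm 1 produces a $1$-sketch. Set $M_0=I$.

For $P\succ0$, let $\bar P=(P^{-1}+C^\top C)^{-1}$ and $G=\bar PC^\top$. Completing the square gives, for all $A$ and $K$,
$$(A-KC)P(A-KC)^\top+KK^\top=A\bar PA^\top+(K-AG)(I+CPC^\top)(K-AG)^\top.\tag{2}$$
In particular,
$$\bar P=(I-GC)P(I-GC)^\top+GG^\top.\tag{3}$$

As in [7], we begin with a bound that does not depend on how the sketch is chosen.

**Lemma 2.** *Let $P_0=I$ and $P_{t+1}\succeq M_{t+1}$ for all $t$.*

*(a) If the matrices $P_t$ do not depend on the noise, then $\mathbb E(x_t-\bar x_t)(x_t-\bar x_t)^\top\preceq\bar P_t$.*

*(b) For all vectors $e,v$, we have $\|(I-G_tC_t)e-G_tv\|_{\bar P_t^{-1}}\le\|e\|_{P_t^{-1}}+\|v\|$.*

*(c) If $P_{t+1}\preceq\Lambda I$, then $\|A_te+w\|_{P_{t+1}^{-1}}\le(1-\frac1{2\Lambda})\|e\|_{\bar P_t^{-1}}+\|w\|$ for all $e,w$.*

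*Proof.* Let $e_t=x_t-\hat x_t$ and $\bar e_t=x_t-\bar x_t$. Then
$$\bar e_t=(I-G_tC_t)e_t-G_tv_t,\qquad e_{t+1}=A_t\bar e_t+w_t.$$
If $\mathbb Ee_te_t^\top\preceq P_t$, then (3) gives $\mathbb E\bar e_t\bar e_t^\top\preceq\bar P_t$. Hence $\mathbb Ee_{t+1}e_{t+1}^\top\preceq M_{t+1}\preceq P_{t+1}$, and (a) follows by induction.

For positive definite $Y,Z$, the inequality $XYX^\top\preceq cZ$ implies $\|Xe\|_{Z^{-1}}\le\sqrt c\,\|e\|_{Y^{-1}}$. Apply this to the two terms of (3) to get (b). For (c), apply it to $I\preceq P_{t+1}$ and to
$$A_t\bar P_tA_t^\top\preceq P_{t+1}-I\preceq(1-1/\Lambda)P_{t+1}.\qquad∎$$

The main step bounds the lower eigenvalues by a small power of the top one.

**Lemma 3.** *Let $M_t,P_t$, $t\le T$, be positive definite with $M_0=P_0=I$. Suppose that $M_{t+1}\preceq A_tP_tA_t^\top+I$, and that $\lambda_i(P_t)\le\gamma\lambda_i(M_t)$ for $i\le m+1$. Let $c_0=1$, $c_{t+1}=\gamma\beta_tc_t+1$, and $\Lambda=\max_{t\le T}\|M_t\|$. Then for $k<j\le m+1$ and $t\le T$,*
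$$\lambda_j(M_t)\le c_t\,\Lambda^{(k/(k+1))^{j-k}}.$$

*Proof.* Define the window potentials
$$\psi_j(t)=\frac1{k+1}\sum_{i=j-k}^{j}\ln\frac{\lambda_i(M_t)}{c_t},\qquad u_j=\max_{t\le T}\psi_j(t),$$
and put $u_k=\ln\Lambda$. Since $\psi_j(0)=0$ and $\Lambda\ge1$, every $u_j$ is nonnegative. We show by induction on $t$ that $\psi_j(t)\le\frac k{k+1}u_{j-1}$. This holds for $t=0$, and the step has two cases.

*Case 1: $\lambda_j(M_{t+1})\le c_{t+1}$.* The last term in $\psi_j(t+1)$ is nonpositive. The other $k$ terms have average at most $u_{j-1}$. For $j=k+1$, this is because each is at most $\ln\Lambda$. For $j>k+1$, it is because they are the $k$ smallest of the $k+1$ terms in $\psi_{j-1}(t+1)$. Hence $\psi_j(t+1)\le\frac k{k+1}u_{j-1}$.

*Case 2: $\lambda_j(M_{t+1})>c_{t+1}$.* Let $\mu_i=\lambda_i(A_tP_tA_t^\top)$, so that $\mu_i\ge\lambda_i(M_{t+1})-1$. In particular $\mu_j>0$. Thus $A_t$ has rank at least $k+1$, and $\beta_t>0$. For $j-k\le i\le j$,
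$$\mu_i\ge\lambda_i(M_{t+1})\Big(1-\frac1{c_{t+1}}\Big)=\gamma\beta_tc_t\,\frac{\lambda_i(M_{t+1})}{c_{t+1}}.\tag{4}$$

The Gel'fand–Naimark inequality [23, Theorem III.4.5] states that, for square matrices $X,Y$ and any indices $i_1<\dots<i_n$,
$$\prod_{l=1}^n\sigma_{i_l}(XY)\le\prod_{l=1}^n\sigma_l(X)\,\sigma_{i_l}(Y).$$
Take $X=A_t$, $Y=P_t^{1/2}$ and the indices $j-k,\dots,j$. This gives
$$\prod_{i=j-k}^j\mu_i\le\beta_t^{k+1}\prod_{i=j-k}^j\lambda_i(P_t)\le(\gamma\beta_t)^{k+1}\prod_{i=j-k}^j\lambda_i(M_t).$$
Combining this with (4) and cancelling $(\gamma\beta_t)^{k+1}$ yields $\psi_j(t+1)\le\psi_j(t)$, which completes the induction.

Thus $u_j\le\frac k{k+1}u_{j-1}$, and so $u_j\le(\frac k{k+1})^{j-k}\ln\Lambda$. Finally, $\ln(\lambda_j(M_t)/c_t)$ is the smallest term in the average $\psi_j(t)$, so it is at most $u_j$. ∎

Corollary 1 is the case $M_t=P_t=P_t^*$, $\gamma=1$, $m=d-1$.

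*Proof of Theorem 2.* Suppose each $P_t$ is a $\gamma$-sketch of $M_t$. Fix $T$ and let
$$\kappa_T=\gamma\max_{t\le T}\lambda_{m+1}(M_t)\ge1.$$
We claim that $P_t\preceq\kappa_TP_t^*$ for $t\le T$. This holds at $t=0$. If it holds at $t$, then
$$P_t^{-1}+C_t^\top C_t\succeq\kappa_T^{-1}\big((P_t^*)^{-1}+C_t^\top C_t\big),$$
so $\bar P_t\preceq\kappa_T\bar P_t^*$. For $t<T$, (1) then gives
$$P_{t+1}\preceq M_{t+1}+(\kappa_T-1)I=A_t\bar P_tA_t^\top+\kappa_TI\preceq\kappa_TP_{t+1}^*.$$

It follows that $\|M_t\|\le\|P_t\|\le\kappa_T\Gamma$ for $t\le T$. Lemma 3 applies because $\bar P_t\preceq P_t$. With $j=m+1$ and $b'=\gamma\max_{t\le T}c_t$, it gives
$$\kappa_T\le b'(\kappa_T\Gamma)^\theta.$$
Since $\kappa_T$ is finite and $\theta<1$,
$$\kappa_T\le b'(b'\Gamma)^{\theta/(1-\theta)}.\tag{5}$$
For $\gamma=1$ we have $c_t=b_t$, so $b'\le b$. As $T$ was arbitrary, Lemma 2(a) finishes the proof. ∎

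The bound up to time $T$ uses the two assumptions only up to time $T$. We need this in Appendix E.

## C Proof of Proposition 1

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Set $C=\mathbf e_{k+1}^\top$ and
$$A\mathbf e_i=\sqrt2\,\mathbf e_{i+1}\ \ (i<k),\qquad A\mathbf e_k=\sqrt2\,\mathbf e_1+\mathbf e_{k+1},\qquad A\mathbf e_i=0\ \ (i>k).$$
The matrix $A$ has rank $k$, so $b=1$.

Suppose $Az=\lambda z$ with $\lambda\ne0$ and $Cz=0$. Then the $k$-th coordinate of $z$ vanishes, and the cyclic structure forces $z=0$. Hence $(A,C)$ is detectable, and its Kalman covariance is bounded.

Since $P_t\succeq\rho_tI$ and $A\mathbf e_{k+1}=0$,
$$M_{t+1}\succeq A(\rho_t^{-1}I+C^\top C)^{-1}A^\top+I=\rho_tAA^\top+I.$$
The $k$ nonzero columns of $A$ are orthogonal and have squared norm at least $2$. As $m<k$, we get $\rho_0=1$ and $\rho_{t+1}=\lambda_k(P_{t+1})\ge2\rho_t$. ∎

## D Proof of Theorem 3

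We show that Algorithm 2 returns a $\gamma$-sketch with probability at least $1-3\delta$. Let $E=M^r-W$. For every vector $z$,
$$z^\top Ez=\min_{\alpha\in\mathbb R^m}(z-\Omega\alpha)^\top M^r(z-\Omega\alpha),\tag{6}$$
so $E\succeq0$. The vector $g$ is independent of $E$. With probability at least $1-\delta$, its component along a top eigenvector of $E$ has magnitude at least $\delta$. In that event $\tau\ge\|E\|$.

To bound $\tau$ from above, work in an eigenbasis of $M$. Split $\Omega$ and $g$ into their first $m$ rows $\Omega_1,g_1$ and their remaining rows $\Omega_2,g_2$. Taking $\alpha=\Omega_1^{-1}g_1$ in (6) gives
$$g^\top Eg\le\lambda_{m+1}(M)^r\,\|g_2-\Omega_2\alpha\|^2.$$
The vector $(\alpha,-1)$ spans the kernel of the Gaussian matrix $(\Omega_1\ g_1)$. Hence $(1+\|\alpha\|^2)^{-1/2}$ is distributed as the magnitude of one coordinate of a uniform unit vector in $\mathbb R^{m+1}$. That magnitude is below $\delta/\sqrt{m+1}$ with probability at most $\delta$.

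Given $\alpha$, the mean of $\|g_2-\Omega_2\alpha\|^2$ is $(d-m)(1+\|\alpha\|^2)$. By Markov's inequality and a union bound, with probability at least $1-3\delta$,
$$\|E\|\le\tau\le\frac{d^2}{\delta^5}\,\lambda_{m+1}(M)^r\le(\gamma^r-1)\,\lambda_{m+1}(M)^r.$$

In this event, $M^r\preceq W+\tau I\preceq M^r+\tau I$. The function $s\mapsto s^{1/r}$ is operator monotone [23, Chapter V], so the output $P$ satisfies
$$M\preceq P\preceq(M^r+\tau I)^{1/r}.$$
For $i\le m+1$, this gives $\lambda_i(P)\le(\lambda_i(M)^r+\tau)^{1/r}\le\gamma\lambda_i(M)$. The function $(s^r+\tau)^{1/r}-s$ is nonincreasing and $M\succeq I$, so
$$P-M\preceq\big((1+\tau)^{1/r}-1\big)I\preceq(\gamma\lambda_{m+1}(M)-1)I.$$
This proves (1). The failure probabilities over all rounds sum to at most $\delta_0$.

Finally, $c_t\le\frac32b_t$ by induction, because
$$c_{t+1}\le\tfrac32\big(1+\tfrac1{3b}\big)(b_{t+1}-1)+1\le\tfrac32b_{t+1}.$$
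Thus (5) holds with $b'\le\frac43\cdot\frac32b=2b$. The filter's random choices are independent of the noise, so Lemma 2(a) applies conditionally on them. Algorithm 2 uses $(m+1)r$ products with $M$, which gives the stated cost. ∎

## E Proofs of Theorem 4 and Corollary 2

The induction below is the standard one for extended Kalman filters [24]. There, a bound on the filter's covariance is a hypothesis of the stability theorem. Here it follows from Theorem 2 and the next lemma.

**Lemma 4.** *Let $(A_t,C_t)$ satisfy Assumptions 1 and 2, with $\|A_t\|\le a$. There is $\eta>0$, depending only on $a,k,b,\Gamma$, with the following property. If $\|\tilde A_t-A_t\|\le\eta$ and $\|\tilde C_t-C_t\|\le\eta$ for $t<T$, then the perturbed system satisfies both assumptions up to time $T$, with constants $2b$ and $2\Gamma$.*

*Proof.* Singular values are $1$-Lipschitz, and $\beta_t$ is a uniformly continuous function of $k+1$ numbers in $[0,a+1]$. So for small $\eta$ we have $\tilde\beta_t\le\beta_t+1/(2b)$. If $\tilde b_t\le2b_t$, then $\tilde b_{t+1}\le2\beta_tb_t+2=2b_{t+1}$.

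Let $K_t=A_t\bar P_t^*C_t^\top$ and $F_t=A_t-K_tC_t$. By (2),
$$P_{t+1}^*=F_tP_t^*F_t^\top+K_tK_t^\top+I.\tag{7}$$
Hence $\|K_t\|$ and $\|F_t(P_t^*)^{1/2}\|$ are at most $\sqrt\Gamma$.

The matrix $\tilde F_t=\tilde A_t-K_t\tilde C_t$ is within $\zeta=\eta(1+\sqrt\Gamma)$ of $F_t$. So for small $\eta$,
$$\|\tilde F_tP_t^*\tilde F_t^\top-F_tP_t^*F_t^\top\|\le\Gamma(2\zeta+\zeta^2)\le\tfrac12.$$
If $\tilde P_t^*\preceq2P_t^*$, then (2) and (7) give
$$\tilde P_{t+1}^*\preceq2\tilde F_tP_t^*\tilde F_t^\top+K_tK_t^\top+I\preceq2P_{t+1}^*.$$
Both claims follow by induction. ∎

*Proof of Theorem 4.* Take $\eta$ from Lemma 4, applied to the matrices $Df(x_t)$ and $Dh(x_t)$. Put $R=10\Lambda^{3/2}\varepsilon$. Choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies
$$R\le1,\qquad LR\le\eta,\qquad LR^2\le2\varepsilon.$$
Since $\Lambda\le(4b\Gamma)^{k+1}$, this choice need not depend on $m$ or $d$.

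Let $e_t=x_t-\hat x_t$ and $\bar e_t=x_t-\bar x_t$. We prove by induction on $t$ that
$$P_t\preceq\Lambda I,\qquad\|e_t\|_{P_t^{-1}}\le8\Lambda\varepsilon,\qquad\|e_s\|,\|\bar e_s\|\le R\ \text{ for }s<t.$$
The case $t=0$ is immediate. Assume the claim at $t$. Then $\|e_t\|\le R$, and Taylor's theorem gives
$$\bar e_t=(I-G_tC_t)e_t-G_tv_t',\qquad\|v_t'\|\le\varepsilon+LR^2/2\le2\varepsilon.$$
By Lemma 2(b), $\|\bar e_t\|_{\bar P_t^{-1}}\le(8\Lambda+2)\varepsilon$. As $\bar P_t\preceq\Lambda I$, we get $\|\bar e_t\|\le R$.

All matrices used by the filter through round $t$ are therefore within $LR\le\eta$ of those along the true trajectory. Lemma 4 and Theorem 2 give
$$\|P_{t+1}\|\le2b\,(4b\Gamma)^{\theta/(1-\theta)}\cdot2\Gamma=\Lambda.$$
Taylor's theorem also gives $e_{t+1}=A_t\bar e_t+w_t'$ with $\|w_t'\|\le2\varepsilon$. By Lemma 2(c),
$$\|e_{t+1}\|_{P_{t+1}^{-1}}\le\Big(1-\frac1{2\Lambda}\Big)(8\Lambda+2)\varepsilon+2\varepsilon\le8\Lambda\varepsilon.\qquad∎$$

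*Proof of Corollary 2.* The map $f^q$ satisfies Assumption 1 on $X$, and compactness supplies $a$ and $L$. It remains to check Assumption 2 for the system with stacked observations.

Along any orbit, (7) gives $\|K_t\|\le\sqrt\Gamma$ and $F_tP_t^*F_t^\top\preceq(1-1/\Gamma)P_{t+1}^*$. Therefore
$$\|F_{t-1}\cdots F_s\|\le\sqrt\Gamma\,(1-1/\Gamma)^{(t-s)/2}.$$
Write $\Phi_i=A_{s+i-1}\cdots A_s$, with $\Phi_0=I$. Telescoping gives
$$F_{s+q-1}\cdots F_s=\Phi_q-\sum_{i=0}^{q-1}\big(F_{s+q-1}\cdots F_{s+i+1}K_{s+i}\big)\,C_{s+i}\Phi_i.$$
Here $\Phi_q$ is the Jacobian of $f^q$, and the matrices $C_{s+i}\Phi_i$ are the blocks of the Jacobian of the stacked observation.

The stacked system thus has bounded gains whose closed-loop products decay geometrically, uniformly over orbits. The error covariance under these gains is bounded, and by (2) the Kalman covariance is no larger. Theorem 4 now applies with noise level $\sqrt q\,\varepsilon$. ∎
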